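# ROUNDED SCANS: OPTIMAL TRANSFORMER VERIFICATION ACROSS LOGIT SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tighter attention bounds certify more one-block transformers, but the gains largely disappear with a second block, LayerNorm, or longer rows. We determine what it costs to verify a complete transformer as its attention passes from diffuse to sharp. Fix a transformer with query–key dimension $r\ge2$, of any depth, with or without LayerNorm. For $K$ independently perturbed tokens and logit scale $\beta$, we compute the worst-case margin to accuracy $\varepsilon$ in $Ke^{O(\Phi)}$ operations, for an explicit function $\Phi$ of $\beta$, $\varepsilon$, and $K$. Up to powers of $\log(\beta/\varepsilon)$, it equals $\beta^{(r-1)/2}\min\{\beta,\log K\}^{1/2}$. Under the Exponential Time Hypothesis, the exponent $\Phi$ is optimal up to a constant factor, logarithms included. Two thresholds follow at fixed accuracy. Polynomial-time verification ends at logit scale of order $(\log K)^{2/r}/(\log\log K)^{1+2/r}$, and verification in time $\exp(K^{1-\Omega(1)})$ ends at scale $K^{2/(r-1)}$. The main tool is a monotonicity property of the token groups whose attention mass exceeds a threshold.

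## 1 INTRODUCTION

A robustness verifier bounds a classification margin from below over a region of inputs. A negative bound can mean either that the model is fragile or that the verifier is loose. Separating these cases requires a bound that is provably close to the true minimum.

Threshold-Mass CROWN (Anonymous, 2027) tightens the bound for one attention row by bounding the attention assigned to groups of tokens. It doubles the number of certificates on one-block models. However, it certifies two of 500 examples with two blocks and none with LayerNorm, and it exhausts memory at 49 tokens. This leaves open which obstacles belong to the method and which belong to the problem.

We answer this question for a fixed network on long inputs. The decisive parameter is the **logit scale** $\beta$, which multiplies the query–key inner products. At bounded scale, every token receives comparable attention. To single out one of $K$ tokens, a head needs a scale of at least order $\log K$, and such scaling is used to improve length generalization (Chiang & Cholak, 2022). We therefore let $\beta$ grow with $K$.

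For head dimension $r\ge2$ and accuracy $\varepsilon$, put $b=\log(\beta/\varepsilon)$ and

$$
\Phi(\beta,b,K)=\begin{cases}
b^{r+1}/\log^r(eb/\beta), & \beta\le b,\\
b^{r/2+1}\,\beta^{r/2}, & b\le\beta\le b+\log K,\\
b^{r/2+1}\,\beta^{(r-1)/2}(b+\log K)^{1/2}, & \beta\ge b+\log K.
\end{cases}\tag{1}
$$

We give a verifier that returns a sound, $\varepsilon$-accurate bound in $Ke^{O(\Phi)}$ operations (Theorem 4.1). Depth, width, and LayerNorm affect only the constant in the exponent. We then construct one fixed transformer whose verification problem encodes 3-coloring on graphs of size $\Omega(\Phi)$, whenever $1/\varepsilon$ is polynomially bounded and $\Phi\le K^{1-\Omega(1)}$ (Theorem 5.1). The two bounds match in all three regimes of (1).

The upper bound starts from group probabilities. For one query, any group of keys might receive most of the attention. Across all queries, the groups that do so are arranged almost monotonically, so few query–group pairs matter. This limits how much one part of the sequence can tell another. The verifier searches over these messages instead of over the inputs.

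## 2 RELATED WORK

The result draws on three areas. Transformer verification supplies the problem and the group viewpoint, fast attention algorithms supply local expansions, and approximation theory supplies the counting tools.

**Attention bounds and hardness.** Verifiers propagate relaxations through attention (Shi et al., 2020), using convex softmax bounds (Wei et al., 2023), exact score-box minima (Rezazadeh & Davoodi, 2026), or threshold masses (Anonymous, 2027). Ataei (2027) proves that a conic relaxation has a gap of second order in the perturbation radius at any depth. Our verifier reaches any requested accuracy at any radius. Hardness is known for single heads (Ataei, 2026), encoder satisfiability (Sälzer et al., 2025), and prompt search (Yu et al., 2026). Those problems take the network as part of the input, so they do not determine the cost of a longer sequence for a given network.

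**Evaluating and compressing attention.** Polynomial expansions accelerate attention with small scores (Alman & Song, 2023). Gupta et al. (2026) and Huang & Chen (2026) treat every temperature in fixed dimension. Our Lemma A.3 uses their window of near-maximal scores, as well as the latter's dyadic division of queries and subtraction of an anchor. Liberty et al. (2026) and Chen et al. (2026) study attention sketches. These works approximate attention on a given sequence, whereas verification minimizes over all allowed sequences.

**Entropy and dynamic programming.** Moment matching bounds the entropy of mixtures (Ghosal & van der Vaart, 2001). The exponents $r/2$ and $(r-1)/2$ are those of convex functions and convex bodies (Dudley, 1974; Bronshtein, 1976), and Lemma 3.1 discretizes the parametrization of Minty (1962). The verifier combines state trimming (Ibarra & Kim, 1975) with a tree scan (Blelloch, 1990).

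## 3 COUNTING WHAT ATTENTION CAN COMMUNICATE

We first state the problem and express attention through positive sums. We then bound the number of distinguishable sums. Logarithms are natural, and hidden constants may depend on $r$.

### 3.1 THE VERIFICATION PROBLEM

A transformer of head dimension $r\ge2$ acts on tokens $x_1,\dots,x_K\in[-1,1]^d$ in $L$ stages. Starting from $z_i^0=x_i$, stage $t$ computes

$$
s_{ij}=\beta\langle \mathsf q_t(z_i^{t-1}),\mathsf k_t(z_j^{t-1})\rangle,\qquad
o_i^t=\frac{\sum_{j\in J(i)}e^{s_{ij}}\,\mathsf v_t(z_j^{t-1})}{\sum_{j\in J(i)}e^{s_{ij}}},\qquad
z_i^t=(z_i^{t-1},o_i^t).
$$

The mask is bidirectional, $J(i)=\{1,\dots,K\}$, or causal, $J(i)=\{1,\dots,i\}$. Queries and keys lie in $[-1,1]^r$, and values lie in $[-1,1]$. The margin is $M(x)=\mathsf m(z_K^L)$. The tokenwise maps $\mathsf q_t,\mathsf k_t,\mathsf v_t,\mathsf m$ are $\Lambda$-Lipschitz in the maximum norm, with $\Lambda\ge1$, and computable in time polynomial in the number of requested bits.

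Standard architectures have this form. Each output coordinate of each head is one stage, and mean pooling is a stage with zero queries. The residual stream is a Lipschitz function of $z_i^t$, built from linear maps, MLPs, and LayerNorm with a positive stabilizer. Bounded positional features are fixed input coordinates. Constant bounds on queries and keys are absorbed into $\beta$.

**Problem statement.** An instance consists of an integer $\beta\ge1$, a rational $\varepsilon\in(0,1/4]$, and rational boxes $X_1,\dots,X_K\subseteq[-1,1]^d$. Let $M^*$ be the minimum margin on $\mathcal X=\prod_jX_j$. A verifier must return a number $\underline M$ with

$$
\underline M\le M^*\le\underline M+\varepsilon.\tag{2}
$$

It thus certifies every property whose margin exceeds $\varepsilon$, and no false property.

### 3.2 REWRITING ATTENTION AS TWO POSITIVE SUMS

A **summary** of $n$ tokens is a function

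$$
Z(q)=\sum_{j=1}^n w_je^{\beta\langle q,k_j\rangle},\qquad q,k_j\in[-1,1]^r,\quad w_j\in[1,3].
$$

Write $\mathcal Z_n$ for this class. The ratio of the summaries with weights $2+v_j$ and $1$ is the attention output plus two. We measure relative error by $\operatorname{dist}(Z,Z')=\sup_q|\log Z(q)-\log Z'(q)|$. Merging two sets of tokens does not increase it:

$$
\operatorname{dist}(Y+Z,Y'+Z')\le\max\{\operatorname{dist}(Y,Y'),\operatorname{dist}(Z,Z')\}.\tag{3}
$$

### 3.3 WHY FEW GROUPS CAN BE HEAVY

Let $Z_S$ be the contribution of a group $S$ of keys. Suppose $S$ has mass $Z_S(q)/Z(q)\ge\tau$ at query $q$, and $S'$ has mass at least $\tau$ at $q'$. Then

$$
Z_S(q)Z_{S'}(q')\ge\tau^2Z(q)Z(q')\ge\tau^2Z_S(q')Z_{S'}(q).
$$

Expand both ends as sums over pairs of keys. The inequality must hold for at least one pair $k\in S$, $k'\in S'$, which gives

$$
\langle q-q',k-k'\rangle\ge-\frac{2\log(1/\tau)}{\beta}.\tag{4}
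$$

Heavy groups therefore move with the query, up to a small error. The next lemma shows that this reduces the number of relevant pairs of cells to the order of its square root.

**Lemma 3.1 (Counting almost monotone pairs).** *Divide $[-1,1]^n$ into $g^n$ equal cubes, and let $\mathcal H$ be a set of ordered pairs of cubes. Suppose any two members $(C,S)$ and $(C',S')$ admit points $q\in C$, $k\in S$, $q'\in C'$, $k'\in S'$ with $\langle q-q',k-k'\rangle\ge-A/g^2$. Then $|\mathcal H|=O_{n,A}(g^n)$.*

### 3.4 COMBINING THE GROUPS

A class has an **$N$-bit description at accuracy $\delta$** if some set of at most $2^N$ positive functions comes within distance $\delta$ of every member.

**Theorem 3.2 (Number of summaries).** *For $1\le n\le K$, $\beta\ge1$, and $b\ge\max\{1,\log\beta\}$, the class $\mathcal Z_n$ has an $O(\Phi(\beta,b,K))$-bit description at accuracy $e^{-b}$.*

At small scales, the moments of the keys suffice. At intermediate scales, we store moments only for heavy groups. At large scales, $K$ tokens are too few to compensate for a large score deficit, so only keys near the boundary of their convex hull matter. Lemma 3.1 then applies in one fewer dimension. Appendix A gives the proofs.

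## 4 USING THE SUMMARIES IN A VERIFIER

Place the tokens at the leaves of a binary tree. An upward pass adds the summaries within each subtree. A downward pass gives each subtree the summary of the visible tokens outside it. The **rounded scan** replaces each sum by a nearby member of a finite codebook.

The tokens inside and outside a subtree now interact only through $O(L)$ codebook entries. Dynamic programming can therefore minimize the rounded network exactly.

**Theorem 4.1 (Verification at every logit scale).** *For every fixed transformer, a deterministic algorithm returns $\underline M$ satisfying (2), together with $x\in\mathcal X$ such that $M(x)\le\underline M+\varepsilon$. After reading the input, it uses $Ke^{O(\Phi(\beta,b,K))}$ operations on numbers of $O(\beta+b+\log K)$ bits, where $b=\log(\beta/\varepsilon)$.*

*Uniformly over transformers, the number of arithmetic operations and tokenwise evaluations is at most*

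$$
K\exp\!\big(O_r(L\,\Phi(\beta,b_T,K)+d\,b_T)\big),\qquad b_T=\log\frac{(6r\beta\Lambda)^{L+1}}{\varepsilon}.\tag{5}
$$

The sensitivity of the network can grow like $\beta^L$, but only its logarithm enters $b_T$. This is why depth does not change the power of $\beta$.

**Comparison with row bounds.** Call a verifier *rowwise affine* if it covers the input region by boxes and, on each box, replaces each weighted softmax row by an affine bound in that row's scores. Threshold-Mass CROWN with input splitting is an example. Even optimal affine bounds cannot give such a verifier the guarantee above.

**Proposition 4.2 (An exponential separation).** *There is a fixed two-head transformer with $\beta=1$ and the following property. For each even $K\ge256$, it has an input box with $M^*=10^{-3}$ on which every rowwise affine verifier needs at least $2^{K/2}$ boxes to certify $M^*>0$.*

Theorem 4.1 certifies these instances in $O(K)$ operations. Appendix B proves both statements.

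## 5 OPTIMALITY

Attention can store as much information as Theorem 3.2 permits. We arrange fixed keys so that their uncertain values form a memory with $\Theta(\Phi/b)$ cells of $\Theta(b)$ bits each. Other tokens read two cells at a time and check a constraint.

**Theorem 5.1 (Matching hardness).** *For each $r\ge2$ and either mask, there is a fixed transformer $T_r$ with $r+4$ stages and ReLU tokenwise maps such that the following holds. For every $\gamma\in(0,1)$ there is $c>0$ such that, given parameters with*

$$
K^{-1/\gamma}\le\varepsilon\le1/4,\qquad \Phi=\Phi(\beta,\log(\beta/\varepsilon),K)\le K^{1-\gamma},
$$

*and a graph with at least one edge and at most $c\Phi$ vertices and edges in total, one can construct boxes $X_1,\dots,X_K$ in time $K^{O(1)}$ for which*

$$
M^*<0\ \text{ if the graph is 3-colorable},\qquad M^*>\varepsilon\ \text{ otherwise}.
$$

*The same graphs can be encoded at every scale $\beta'\ge\beta$, in time polynomial in $K$ and $\log\beta'$.*

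The Exponential Time Hypothesis (ETH) implies that, for some $c_0>0$, no algorithm decides 3-colorability of graphs with $n$ vertices and edges in total in time $O(2^{c_0n})$ (Impagliazzo et al., 2001).

Table 1: The exponent in the running time $Ke^{O(\Phi)}$.

| Logit scale $\beta$ | Accuracy $\varepsilon$ | Order of $\Phi$ |
|---|---|---|
| $1$ | fixed | $1$ |
| $1$ | $1/K$ | $(\log K)^{r+1}/(\log\log K)^r$ |
| $\lceil\log K\rceil$ | fixed | $(\log K)^{r/2}(\log\log K)^{r/2+1}$ |
| $\lceil\log K\rceil$ | $1/K$ | $(\log K)^{r+1}$ |
| $\lceil K^\vartheta\rceil$, rational $0<\vartheta<\frac2{r-1}$ | fixed or $1/K$ | $K^{\vartheta(r-1)/2}(\log K)^{(r+3)/2}$ |

**Corollary 5.2 (Thresholds for verification).** *Assume ETH for the negative statements.*

1. *In each of the last four rows of Table 1, no verifier for $T_r$ runs in time $K^{O(1)}e^{o(\Phi)}$.*
2. *Fix $\varepsilon$, let $\beta(K)$ be computable in time $K^{O(1)}$, and put $\beta^*=(\log K)^{2/r}/(\log\log K)^{1+2/r}$. If $\beta=O(\beta^*)$, every fixed transformer has a polynomial-time verifier. If $\beta/\beta^*\to\infty$, then $T_r$ has none.*
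3. *Fix $\varepsilon$ and let $\beta=\lceil K^\vartheta\rceil$ with rational $\vartheta>0$. All fixed transformers can be verified in time $\exp(K^{1-\Omega(1)})$ if and only if $\vartheta<2/(r-1)$.*

In the reduction, the heads that read the memory have constant scores, so their softmax weights are known exactly. No better softmax relaxation can remove this cost. Appendix C gives the construction.

## 6 LIMITATIONS

The verifier settles an asymptotic question and is not practical at common head dimensions. We report no experiments. It requires an input region that is a product over tokens, uses one of the two stated masks, and certifies the real-valued network rather than a floating-point implementation.

Optimality is conditional on ETH and concerns a constructed transformer, with boxes that fix most coordinates. Trained networks may be easier. We do not determine the exact exponent once $\Phi$ reaches $K^{1-o(1)}$, or the optimal dependence on a growing number of stages.

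## 7 CONCLUSION

Group attention masses limit how much tokens can communicate, and that limit determines the cost of verifying a fixed transformer. Additional blocks and LayerNorm change a constant in the exponent. At fixed logit scale and accuracy, longer inputs cost only linear time. Sharper attention raises the exponent at the rate (1), which under ETH cannot be improved.

## A PROOFS OF THE COUNTING BOUNDS

Let $\mathcal M_\beta$ be the class of functions $q\mapsto\int e^{\beta\langle q,k\rangle}d\mu(k)$ on $[-1,1]^r$, where $\mu$ is a finitely supported probability measure on $[-1,1]^r$. Shrinking the keys shows that $\mathcal M_{\beta'}\subseteq\mathcal M_\beta$ for $\beta'\le\beta$. Grid boundaries are assigned so that the cells form a partition.

### A.1 PROOF OF THE PAIR COUNT

*Proof of Lemma 3.1.* Classify the pairs by the sum of their two centers. There are at most $(2g)^n$ classes. For two pairs in one class, let $w$ be the difference between the centers of $C$ and $C'$. Then $q-q'=w+\xi$ and $k-k'=-w+\zeta$, where $|\xi|,|\zeta|\le2\sqrt n/g$. Hence

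$$
-A/g^2\le-|w|^2+4\sqrt n\,|w|/g+4n/g^2.
$$

This forces $|w|=O_{n,A}(1/g)$. Within a class, $C$ determines $S$, so each class has $O_{n,A}(1)$ members. □

### A.2 SMALL SCALES: MOMENTS

**Lemma A.1.** *For $1\le\beta\le b$, the class $\mathcal M_\beta$ has an $O(b^{r+1}/\log^r(eb/\beta))$-bit description at accuracy $e^{-b}$.*

*Proof.* Put $u=b/\beta$ and $m=\lceil Ab/\log(eu)\rceil$, with $A$ a large constant. Since $\log(eu)\le2\sqrt u$, we have $m/(er\beta)\ge\sqrt{eu}$. Scores have magnitude at most $r\beta$. Truncating the exponential series before degree $m$ therefore causes error at most

$$
e^{r\beta}(er\beta/m)^m\le e^{rb-Ab/2}.
$$

The truncated integral is $\sum_{|\alpha|<m}(\beta^{|\alpha|}q^\alpha/\alpha!)\int k^\alpha d\mu$. It involves at most $m^r$ moments, each in $[-1,1]$. The absolute values of their coefficients sum to at most $e^{r\beta}$. Store each moment to accuracy $e^{-Ab/2}$, using $O(b)$ bits. The exact integral is at least $e^{-r\beta}$, so the relative error is at most $2e^{2rb-Ab/2}$. This suffices for large $A$. □

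### A.3 INTERMEDIATE SCALES: HEAVY GROUPS

**Lemma A.2.** *For $\beta\ge b\ge\max\{1,\log\beta\}$, the class $\mathcal M_\beta$ has an $O(b^{r/2+1}\beta^{r/2})$-bit description at accuracy $e^{-b}$.*

*Proof.* Divide the query and key cubes into $g^r$ cells each, with $g=\lceil\sqrt{\beta/b}\rceil$. Put $\tau=e^{-b}g^{-r}/4$, so that $\log(1/\tau)=O(b)$. Call a pair of cells $(C,S)$ heavy if $Z_S(q)\ge\tau Z(q)$ for some $q\in C$. At any query in $C$, the cells $S$ for which $(C,S)$ is not heavy contribute a fraction at most $e^{-b}/4$. Discard them.

The right side of (4) is $-O(b/\beta)=-O(g^{-2})$. By Lemma 3.1, there are $O(g^r)$ heavy pairs.

For a heavy pair with centers $q_0,k_0$, let $\nu$ be the probability measure on $S$ proportional to $e^{\beta\langle q_0,k\rangle}d\mu(k)$. Then

$$
Z_S(q)=Z_S(q_0)\,e^{\beta\langle q-q_0,k_0\rangle}\int e^{\beta\langle q-q_0,k-k_0\rangle}d\nu(k).
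$$

As a function of $g(q-q_0)\in[-1,1]^r$, the integral belongs to $\mathcal M_{\beta/g^2}\subseteq\mathcal M_b$. Lemma A.1 describes it at accuracy $e^{-b}/4$ with $O(b^{r+1})$ bits.

Heaviness gives $\tau e^{-3r\beta}\le Z_S(q_0)\le e^{r\beta}$. Thus $O(b)$ further bits specify the pair and give $\log Z_S(q_0)$ to accuracy $e^{-b}/4$. By (3), the total error is at most $e^{-b}/2-\log(1-e^{-b}/4)\le e^{-b}$. The total length is $O(g^rb^{r+1})$. □

### A.4 LARGE SCALES: GROUPS ABOVE A SCORE THRESHOLD

**Lemma A.3.** *Let $b\ge\max\{1,\log\beta\}$ and $a=b+\log K\le\beta$. For $1\le n\le K$, the class $\mathcal Z_n$ has an $O(b^{r/2+1}a^{r/2}(\beta/a)^{(r-1)/2})$-bit description at accuracy $e^{-b}$.*

The proof reduces a summary to $O((\beta/a)^{(r-1)/2})$ pieces, each of scale $O(a)$.

*Proof.* For any constant $A\ge3$, Lemma A.2 with parameters $(Aa,Ab)$ describes $\mathcal M_{Aa}$ at accuracy $e^{-b}/4$ with $N=O(b^{r/2+1}a^{r/2})$ bits. A total weight $W\in[1,3K]$ has $\log W=O(\beta)$, so $O(b)$ bits describe it at the same accuracy. These two facts handle the queries with $\|q\|_\infty\le a/\beta$, where $Z/Z(0)$ is a rescaled member of $\mathcal M_a$.

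**Dividing the other queries.** Classify each remaining query by the position and sign of a largest coordinate, and by its dyadic magnitude. After the same signed permutation of queries and keys, the queries in one class have the form

$$
\beta q=\beta't\,(1,y),\qquad t\in[1/2,1],\quad y\in[-1,1]^{r-1},
$$

where $\beta'=2^{-i}\beta\ge a$ is fixed. Write keys as $k=(k_1,\bar k)$. Divide $[-1,1]^{r-1}$ into $g^{r-1}$ cells, with $g=\lceil\sqrt{\beta'/a}\rceil$, and put $\eta=10a/\beta'\le40/g^2$.

Call a key *competitive at $y$* if its inner product with $(1,y)$ is within $\eta$ of the largest among the $n$ keys. The other keys contribute a fraction at most $3Ke^{-5a}\le e^{-b}/4$. For cells $C,S$, let $G_{C,S}$ consist of the tokens with $\bar k\in S$ that are competitive somewhere in $C$. For fixed $C$, these groups are disjoint and contain every token that is competitive in $C$. It suffices to describe each group's contribution on $C$.

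**Counting the groups.** If $k$ is competitive at $y$ and $k'$ at $y'$, then

$$
\langle(1,y),k-k'\rangle\ge-\eta,\qquad\langle(1,y'),k'-k\rangle\ge-\eta.\tag{6}
$$

Adding gives $\langle y-y',\bar k-\bar k'\rangle\ge-80/g^2$. By Lemma 3.1, only $O(g^{r-1})$ groups are nonempty.

**Describing one group.** Let $y_0$ be the center of $C$. For $k,k'$ in the same group, replacing $y$ or $y'$ by $y_0$ in (6) changes the left side by at most $2r/g^2$. Therefore $|\langle(1,y_0),k-k'\rangle|=O(g^{-2})$.

Round one member of the group to a vector $k^0$ whose coordinates are multiples of $g^{-2}$. This anchor takes $O(b)$ bits. Define

$$
\hat q=\big(t,\;tg(y-y_0)\big),\qquad \hat k=\big(g^2\langle(1,y_0),k-k^0\rangle,\;g(\bar k-\bar k^0)\big).
$$

Then $\hat q\in[-1,1]^r$, $\|\hat k\|_\infty=O(1)$, and

$$
\beta\langle q,k\rangle=\beta\langle q,k^0\rangle+(\beta'/g^2)\langle\hat q,\hat k\rangle.
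$$

Since $\beta'/g^2\le a$, the group contributes $We^{\beta\langle q,k^0\rangle}Y(\hat q)$, where $W$ is its total weight and $Y\in\mathcal M_{Aa}$ for a constant $A$. Hence $O(N)$ bits describe it at accuracy $e^{-b}/2$. With the discarded keys, the error is at most $e^{-b}$, as in Lemma A.2.

Summing over the classes gives $O(N)\sum_{i\ge0}(2^{-i}\beta/a)^{(r-1)/2}$ bits. The series is geometric because $r\ge2$. □

*Proof of Theorem 3.2.* In the first two regimes, $Z/Z(0)\in\mathcal M_\beta$, and $Z(0)/n\in[1,3]$ takes $O(b)$ bits. Apply Lemma A.1 or A.2. Lemma A.3 is the third regime. □

### A.5 GROWTH OF THE EXPONENT

Let $b\ge\max\{1,\log\beta\}$, and suppress the arguments $\beta$ and $K$. The function $\Phi$ is continuous, and $\partial\log\Phi/\partial\log b\in[1,r+1]$ in each regime. Together with (1), this gives

$$
b\le\Phi(b)\le b^{r+1}\beta^{r/2}\le e^{2rb},\qquad\Phi(b)\le\Phi(Ab)\le A^{r+1}\Phi(b)\quad(A\ge1).\tag{7}
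$$

It follows that, for $h\ge0$,

$$
\Phi\big(b+2\log(h+1)+O(1)\big)=O\big(\Phi(b)+\sqrt{h+1}\big).\tag{8}
$$

Indeed, if $\log(h+1)\le8rb$, the argument on the left is $O(b)$. Otherwise $\Phi(b)\le(h+1)^{1/4}$, and the left side is $O((h+1)^{1/4}\log^{r+1}(h+1))$.

## B THE ROUNDED SCAN AND ITS MINIMIZATION

### B.1 STABILITY

Put $\Delta=e^{-b_T}=\varepsilon(6r\beta\Lambda)^{-(L+1)}$.

**Lemma B.1.** *Suppose an execution changes each input coordinate by at most $\Delta$, and adds an error of at most $\Delta$ to each attention output and to the readout. If its states stay in their cubes, the margin changes by at most $\varepsilon/2$.*

*Proof.* Let $E_t$ be the largest coordinate error after stage $t$. In the next stage, scores change by at most $2r\beta\Lambda E_t$ and values by at most $\Lambda E_t$. The gradient of an attention output $o$ with respect to its scores has $\ell_1$ norm $\sum_jp_j|v_j-o|\le2$, where $p$ is the softmax vector. Thus $E_{t+1}\le(4r\beta+1)\Lambda E_t+\Delta$, and induction gives $E_t\le(6r\beta\Lambda)^t\Delta$. The margin error is at most $\Lambda E_L+\Delta\le\varepsilon/2$. □

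### B.2 TABLES AND CODEBOOKS

Take a complete binary tree of height $H=\lceil\log_2K\rceil$. Its first $K$ leaves are the tokens, and the others are empty. Put $\delta=\Delta/(40r)$ and $\delta_h=\delta/(h+1)^2$, so that $\sum_h\delta_h\le2\delta$.

Compute queries, keys, and values by a fixed deterministic rule that returns points of a grid of mesh $\Theta(\delta/\beta)$, with error at most $\delta/\beta$. A **token table** lists $we^{\beta\langle q,k\rangle}$ over all grid queries $q$, for one grid key $k$ and one weight $w\in\{1,2+v\}$ with $v$ a grid value. Store its entries in fixed point with logarithmic error at most $\delta_H/8$. Sums of at most $K$ token tables are then computed exactly with $O(\beta+b_T+\log K)$ bits per entry.

Two tables are *$h$-close* if each is entrywise at most $1+\delta_h$ times the other. To *trim* a list at height $h$, greedily select a maximal sublist with no two $h$-close members. Its rounding map sends each member of the list to the first $h$-close selected member.

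Each node $v$ receives two codebooks, both trimmed at its own height.

- **Inside.** At a token leaf, $\mathcal U_v$ contains all token tables and is not trimmed. At an empty leaf, it is $\{0\}$. At a node with children $v',v''$, trim the sumset $\mathcal U_{v'}+\mathcal U_{v''}$, and call the rounding map $\rho_v$.
- **Outside.** At the root, $\mathcal P_v=\{0\}$. Otherwise, let $u$ be the parent and $s$ the sibling. Put $\chi_v=0$ if the mask is causal and $s$ lies to the right, and $\chi_v=1$ otherwise. Trim $\mathcal P_u+\chi_v\mathcal U_s$, and call the rounding map $\pi_v$.

All members of one codebook are sums of the same number $n\le K$ of token tables. If $n\ge1$, each is within $\delta_H/8$ of a member of $\mathcal Z_n$ on the query grid. Distinct members of a trimmed codebook are more than $\log(1+\delta_h)\ge\delta_h/2$ apart, so their counterparts in $\mathcal Z_n$ are more than $\delta_h/4$ apart. Theorem 3.2 at accuracy $\delta_h/8$ and (8) bound the codebook size by

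$$
\exp\!\big(O(\Phi(\beta,b_T,K)+\sqrt{h+1})\big).\tag{9}
$$

There are $e^{O(b_T)}$ token tables, so (9) also holds at the leaves.

### B.3 THE ROUNDED NETWORK

At each stage, every token produces a numerator table and a denominator table. For each of these two families separately, let $U_j$ be the table at leaf $j$, and compute

$$
U_v=\rho_v(U_{v'}+U_{v''}),\qquad P_{\rm root}=0,\qquad P_v=\pi_v(P_u+\chi_vU_s).\tag{10}
$$

Token $j$ reads its two tables $P_j+U_j$ at its query. It takes their ratio, subtracts two, clips to $[-1,1]$, and rounds to accuracy $\delta$. After the last stage, evaluate the readout to accuracy $\Delta$. Call the result $\widetilde M(x)$.

By (3) and upward induction, each $U_v$ is within $2\delta$ of the unrounded sum over its subtree. By downward induction, each $P_v$ is within $4\delta$ of the unrounded sum over the visible outside tokens. Including the storage error, both numbers read by a token have logarithmic error at most $5\delta$.

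Their exact ratio lies in $[1,3]$, so it changes by at most $3(e^{10\delta}-1)\le60\delta$. Rounding queries, keys, values, and the output adds at most $(4r+2)\delta$. The total is less than $\Delta$. Lemma B.1 now gives

$$
|\widetilde M(\tilde x)-M(x)|\le\varepsilon/2\qquad\text{whenever }\|\tilde x-x\|_\infty\le\Delta.\tag{11}
$$

### B.4 PROOF OF THE VERIFICATION THEOREM

*Proof of Theorem 4.1.* Choose a $\Delta$-net $\widetilde X_j\subseteq X_j$ with $e^{O(db_T)}$ points. We minimize $\widetilde M$ exactly over $\prod_j\widetilde X_j$.

Label each node by a member of $\mathcal P_v^{2L}\times\mathcal U_v^{2L}$, which gives its tables at all stages. Label each token leaf also by an input in $\widetilde X_j$. A labeling is *consistent* if it meets two conditions:

1. Equations (10) hold for all $2L$ families.
2. Running each token from its labeled input, using its labeled outside tables, produces its labeled inside tables.

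Every rounded execution gives a consistent labeling. Conversely, a consistent labeling is the rounded execution of its inputs. To see this, suppose the two agree before stage $t$. The token states entering stage $t$ then agree, so condition 2 makes the stage-$t$ leaf tables agree. Equations (10) determine all other stage-$t$ tables, which completes the induction.

Each condition involves one leaf, or one node and its two children. The objective depends only on the label of leaf $K$. For each node and label, record whether the label extends consistently to the subtree. On the path from leaf $K$ to the root, also record the least objective among such extensions. Enumerating pairs of child labels computes these records from the leaves upward, and back pointers recover a minimizer $\tilde x$.

Return $\tilde x$ and $\underline M=\widetilde M(\tilde x)-\varepsilon/2$. By (11),

$$
\underline M\le M^*\le M(\tilde x)\le\underline M+\varepsilon.
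$$

There are at most $2K\,2^{-h}$ nodes of height $h$. By (9), building the codebooks and records costs

$$
\sum_{h\ge0}2K\,2^{-h}\exp\!\big(O(L\Phi(\beta,b_T,K)+L\sqrt{h+1}+db_T)\big).
$$

We have $\sum_h2^{-h}e^{O(L\sqrt{h+1})}=e^{O(L^2)}$ and $L\le b_T\le\Phi(\beta,b_T,K)$, which proves (5). For a fixed transformer, $b_T=O(b)$, and (7) gives the first claim. □

### B.5 PROOF OF THE SEPARATION

*Proof of Proposition 4.2.* Let $K=2n$. The first $n$ tokens have scores $x_j\in[0,1]$ and value zero. The others have score zero and value one. Both heads then output $f(Y)$, where $f(Y)=1/(1+Y)$ and $Y=\frac1n\sum_{j\le n}e^{x_j}$. The margin is $10^{-3}$ plus the first output minus the second.

Consider a certified box with center $t$ and half-widths $w_j$. Let $g^-$ be the affine lower bound for the first head and $g^+$ the affine upper bound for the second. At a uniformly random vertex of the box, $\operatorname{Var}Y\le1/n$ and

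$$
\mathbb EY-Y(t)=\frac1n\sum_je^{t_j}(\cosh w_j-1)\ge\frac1{2n}\sum_jw_j^2.
$$

On $[1,e]$, we have $f'\le-1/14$ and $f''\le1/4$. Since $g^-$ is affine, its center value is its average over the vertices. Hence

$$
-10^{-3}<g^-(t)-g^+(t)\le\mathbb Ef(Y)-f(Y(t))\le\frac1{8n}-\frac1{28n}\sum_jw_j^2.
$$

For $n\ge128$, this gives $\frac1n\sum_jw_j^2\le1/16$. By the arithmetic–geometric mean inequality, the box has volume at most $2^{-n}$. Covering $[0,1]^n$ takes at least $2^n$ such boxes. □

## C PROOF OF OPTIMALITY

### C.1 PARAMETERS

Constants in this appendix may depend on $r$ and $\gamma$. By decreasing $c$, we may assume that $\Phi$ exceeds any prescribed constant. The same then holds for $K$ and, by (7), for $b$.

Put $a=\min\{\beta,b+\log K\}$. Since $\sqrt\beta\le\Phi\le K$, we have $b\le(3/\gamma)\log K$ and $a\le(4/\gamma)\log K$. Set

$$
\theta=\frac{\gamma^2}{64r},\qquad\alpha=\frac{\gamma^2a}{16},\qquad u=\max\{1,b/\beta\},\qquad s=\frac{\theta b}u.
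$$

Choose an integer $m$ between $\theta b/\log(eu)$ and $2\theta b/\log(eu)$. These choices give

$$
s\le m\le2us,\qquad s\le\tfrac14\min\{\alpha,\beta/r\},\qquad\alpha\le\beta/16,\qquad \max\{2\alpha,3\theta b\}\le\tfrac\gamma2\log K.\tag{12}
$$

### C.2 ATTENTION AS A MEMORY

**Lemma C.1 (Memory).** *There are $D=\Theta(\Phi/b)$ queries $q_1,\dots,q_D$, with $D\le\Phi$, and at most $K/4$ memory tokens with fixed keys, with the following properties. Place the memory tokens first, and give all later tokens key and value zero.*

1. *Each choice of memory values in $[-1,1]$ determines a vector $y\in\mathbb R^D$ such that a later token at position $\tau$ with query $q_i$ outputs $y_i/N_{i\tau}$. The normalizer $N_{i\tau}$ does not depend on the values, and $1\le N_{i\tau}\le N^+:=10De^{r\theta b}$.*
2. *Every $y$ with $\|y\|_\infty\le\kappa:=e^{-8r\theta b}/2$ occurs.*

We use separated patches of keys, with a small grid in each patch. Repeating keys with suitable multiplicities makes each patch dominate for its own queries.

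*Proof.* **Queries and keys.** A patch center $p=(p_1,\bar p)\in\mathbb R^r$ has coordinates that are multiples of $16\sqrt{rb}$, with

$$
0\le p_1\le\tfrac12\sqrt\alpha,\qquad 0\le p_l\le\tfrac12\sqrt{\beta/r}\quad(l\ge2).
$$

An offset $\xi=(\xi_1,\bar\xi)$ belongs to $(\sqrt s/m)\{0,\dots,m-1\}^r$. The number of pairs $(p,\xi)$ is

$$
D=\Theta\Big(m^r\big(1+\sqrt{a/b}\big)\big(1+\sqrt{\beta/b}\big)^{r-1}\Big)=\Theta(\Phi/b),
$$

so $D\le\Phi$ for large $b$. For indices $i=(p,\xi)$ and $j=(p',\zeta)$, put $t=\frac12+\frac{p_1+\xi_1}{2\sqrt\alpha}$ and

$$
q_i=\Big(t,\ \frac{t\bar p+\bar\xi}{\sqrt\beta}\Big),\qquad
k_j=\Big(\frac{2\sqrt\alpha\,(p_1'+\zeta_1)-\frac12|\bar p'|^2-\langle\bar p',\bar\zeta\rangle}{\beta},\ \frac{\bar p'+\bar\zeta}{\sqrt\beta}\Big).
$$

By (12), $t\in[1/2,1]$ and both vectors lie in $[-1,1]^r$. With $w=p-p'$, expansion gives

$$
\beta\langle q_i,k_j\rangle=\phi_i+\psi_j+\langle\xi,\zeta\rangle+E_{ij},\tag{13}
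$$

where

$$
\begin{aligned}
\phi_i&=\tfrac12p_1^2+\tfrac t2|\bar p|^2+\langle\xi,p\rangle\ \ge0,\\
\psi_j&=\sqrt\alpha\,(p_1'+\zeta_1)+\tfrac12(p_1')^2+p_1'\zeta_1\ \in[0,2\alpha],\\
E_{ij}&=-\tfrac12\big(w_1^2+t|\bar w|^2\big)+w_1\zeta_1+t\langle\bar w,\bar\zeta\rangle-\langle\xi,w\rangle.
\end{aligned}
$$

Define $B_{ij}=\exp(\langle\xi,\zeta\rangle+E_{ij})$. We bound $B^{-1}$ in the maximum row-sum norm.

**Within a patch.** Here $E_{ij}=0$. Each diagonal block of $B$ is therefore $V^{\otimes r}$, where $V=(e^{\lambda ll'})_{0\le l,l'<m}$ and $\lambda=s/m^2$. This is a Vandermonde matrix whose nodes $e^{\lambda l}$ lie in $[1,e]$ and differ by at least $\lambda|l-l'|$. The columns of its inverse list the coefficients of the Lagrange polynomials. Hence

$$
\|V^{-1}\|_\infty\le\sum_{l=0}^{m-1}\frac{(4/\lambda)^{m-1}}{l!\,(m-1-l)!}=\frac{(8/\lambda)^{m-1}}{(m-1)!}\le\Big(\frac{8em}s\Big)^m\le(16eu)^m\le e^{8\theta b}.
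$$

We used $m^{m-1}/(m-1)!\le e^m$ and $\log(16eu)\le4\log(eu)$. The block diagonal part of $B$ thus has inverse norm at most $e^{8r\theta b}$. The entries in these blocks lie in $[1,e^{r\theta b}]$.

**Between patches.** Here $|w|\ge16\sqrt{rb}$ and $|\xi|,|\zeta|\le\sqrt{rb}$. Therefore

$$
E_{ij}\le-|w|^2/4+|w|(|\xi|+|\zeta|)\le-|w|^2/8\le-32rb.
$$

So $B_{ij}\le e^{-31rb}$. Since $D\le e^{2rb}$, the part of $B$ outside the diagonal blocks has norm at most $e^{-29rb}$. A Neumann series gives $\|B^{-1}\|_\infty\le2e^{8r\theta b}=1/\kappa$.

**Multiplicities.** Put $N_0=K/(8D)$. By (12), $N_0e^{-\psi_j}\ge K^{\gamma/2}/8\ge2$. Use $n_j=\omega_jN_0e^{-\psi_j}$ copies of key $k_j$, where $n_j$ is an integer and $\omega_j\in[1,2]$. This takes at most $K/4$ tokens.

Let $v_j$ be the average value of these copies, and put $y_i=\sum_jB_{ij}\omega_jv_j$. Suppose position $\tau$ sees $n_0\le K$ tokens outside the memory. By (13), its output at query $q_i$ is $y_i/N_{i\tau}$, where

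$$
N_{i\tau}=\frac{n_0e^{-\phi_i}}{N_0}+\sum_jB_{ij}\omega_j\in\big[1,\ 8D+2De^{r\theta b}\big].
$$

This proves the first property. If $\|y\|_\infty\le\kappa$, the values $v_j=(B^{-1}y)_j/\omega_j$ lie in $[-1,1]$, which proves the second. □

### C.3 PROOF OF THE HARDNESS THEOREM

*Proof of Theorem 5.1.* The only uncertain input coordinates are the memory values, which range over $[-1,1]$. All queries, keys, and constants below that depend on the instance are supplied as fixed input coordinates.

**Encoding colorings.** Put $\ell=\lfloor\theta b\rfloor$. For small $c$, the vertices fit into $D$ blocks of at most $\ell$ vertices. Number the colorings of each block by codes $\sigma\in\{1,\dots,3^\ell\}$. Represent code $\sigma$ in block $i$ by $y_i=\nu\sigma$, where $\nu=\kappa3^{-\ell}$. By Lemma C.1, every coloring can be stored.

**Checking edges.** Put $\eta=\nu/(2N^+)$. Consider an edge whose endpoints lie in blocks $i$ and $j$. Create one test for each pair of codes $(\sigma,\sigma')$ that gives the endpoints different colors, requiring $\sigma=\sigma'$ if $i=j$. The number $n_T$ of tests satisfies

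$$
n_T\le\Phi\,9^\ell\le\Phi e^{3\theta b}\le K^{1-\gamma/2}\le K/4.
$$

Place $\varrho=\lfloor K/(4n_T)\rfloor$ copies of each test after the memory, and pad the sequence to length $K$.

In the first two stages, a test token at position $\tau$ uses queries $q_i$ and $q_j$ and obtains outputs $o^1,o^2$. Its reward is

$$
\operatorname{ReLU}\big(\eta-|o^1-\nu\sigma/N_{i\tau}|-|o^2-\nu\sigma'/N_{j\tau}|\big).
$$

Other tokens carry zero in place of $\eta$ and earn no reward. A positive reward implies $|y_i-\nu\sigma|<\nu/2$ and $|y_j-\nu\sigma'|<\nu/2$. Each cell is this close to at most one code. Hence at most one test per edge can earn rewards, and each of its copies earns at most $\eta$.

Stage three averages the rewards. Let $n_E$ be the number of edges, and define the deficit

$$
f_0=\varrho n_E\eta/K-\text{average reward}\in[0,1].
$$

Storing a proper coloring gives $f_0=0$. Conversely, if every edge earns some reward, the nearby codes define a proper coloring. For a graph that is not 3-colorable, every input therefore has

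$$
f_0\ge\frac{\varrho\eta}K\ge\frac\eta{8n_T}\ge\frac{e^{-(9r+5)\theta b}}{320\,\Phi^2}\ge\frac{e^{-b/2}}{320\,b^{2r+2}\beta^r}\ge3\varepsilon\beta^{-r-1}.
$$

The last two steps use (7), the identity $e^{-b}=\varepsilon/\beta$, and the assumption that $b$ is large.

**Amplifying the deficit.** Give the tokens fixed signs $\varsigma_j=\pm1$ in equal numbers, with one zero if $K$ is odd. Consider a stage with query $(f,0,\dots,0)$, keys $(\varsigma_j,0,\dots,0)$, and values $\varsigma_j$. The last token sees all tokens under either mask. Its output $o$ is zero when $f=0$, and for $f\ge0$ it satisfies

$$
o\ge\tfrac12\tanh(\beta f)\ge\tfrac13\min\{\beta f,1\}.
$$

Replace $f$ by $\min\{1,3o\}$. Starting from $f_0$, apply this stage $r+1$ times. A zero deficit stays zero, and a deficit of at least $3\varepsilon\beta^{-r-1}$ becomes at least $3\varepsilon$. Let the margin be the final deficit minus $\varepsilon$. Then $M^*=-\varepsilon$ for a 3-colorable graph and $M^*\ge2\varepsilon$ otherwise.

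**Size and precision.** There are $r+4$ stages. After clipping to their required ranges, the tokenwise maps are ReLU networks that depend only on $r$. The integer parameters have constant-factor slack, so approximate arithmetic suffices to choose them. Round the fixed input coordinates to rationals within $\Delta$, using $O(b)$ bits. By Lemma B.1, the margin changes by at most $\varepsilon/2$, which leaves $M^*<0$ or $M^*>\varepsilon$. The construction takes time $K^{O(1)}$.

At a scale $\beta'\ge\beta$, multiply the two input queries by $\beta/\beta'$ and round with the $\Delta$ that corresponds to $\beta'$. The first three stages are unchanged, and the amplification inequality still holds. □

### C.4 PROOF OF THE THRESHOLDS

*Proof of Corollary 5.2.* On the instances of Theorem 5.1, a verifier returns $\underline M>0$ exactly when the graph is not 3-colorable.

**Part 1.** In each row, the hypotheses of Theorem 5.1 hold for some $\gamma$ and all large $K$. Moreover, $\log K=o(\Phi)$, and doubling $K$ changes $\Phi$ by a bounded factor. Given a graph of size $n$, choose a power of two $K$ with $n\le c\Phi=O(n)$. A verifier running in time $K^{O(1)}e^{o(\Phi)}$ would decide 3-colorability in time $2^{o(n)}$.

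**Part 2.** For fixed $\varepsilon$ and $1\le\beta\le\lceil\log K\rceil$, we have $\Phi=\Theta(\beta^{r/2}\log^{r/2+1}(2\beta))$. This is $O(\log K)$ when $\beta=O(\beta^*)$, so Theorem 4.1 gives polynomial time.

If $\beta/\beta^*\to\infty$, then $\Phi/\log K\to\infty$ at scale $\min\{\beta,\lceil\log K\rceil\}$. For any fixed $\zeta>0$, Theorem 5.1 therefore encodes all large graphs of size $n$ using $K=2^{\lceil\zeta n\rceil}$ tokens, and its last sentence transfers the encoding to scale $\beta$. A polynomial-time verifier would decide 3-colorability in time $2^{O(\zeta n)}$, which contradicts ETH for small $\zeta$.

**Part 3.** For $\vartheta<2/(r-1)$, apply Theorem 4.1. Otherwise, the last sentence of Theorem 5.1 transfers the lower bound of Part 1 from every rational $0<\vartheta'<2/(r-1)$. Letting $\vartheta'$ approach $2/(r-1)$ excludes time $\exp(K^{1-\zeta})$ for every $\zeta>0$. □
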